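# Sparse Mixtures of Experts with Competition Tolerate Exactly $\sqrt n/\log n$ Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Competition routes each input to the $K$ experts with the largest responses. Pham et al. (2024) gave the rate $\sqrt{\log(n)/n}$ for estimating the experts of this model when their number is fixed and known. We allow that number to be unknown and to grow with the sample size. For experts that rank among the first $K-1$ with a margin on some ball, we prove a first-order Hellinger lower bound whose constant depends on neither the true nor the fitted number of experts. With at most $k$ polynomial or generalized linear experts, a debiased maximum likelihood estimator recovers these leading experts at the rate $n^{-1/2}+k\log(n)/n$. The resulting threshold is sharp, including the logarithm: for affine experts in any dimension $d\ge2$, the minimax rate is $n^{-1/2}$ if and only if $k=O(\sqrt n/\log n)$. For a fixed true model of unknown order, we recover all experts at the rate $n^{-1/2}$, with no logarithmic factor.

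## 1 Introduction

A sparse mixture of experts (SMoE) keeps the number $K$ of active experts small so that the total number of experts can be large. Pham et al. (2024) proposed to choose the active experts by *competition*, scoring each expert by the size of its own output. Their main theorem bounds the parameter error of the maximum likelihood estimator (MLE) by a multiple of $\sqrt{\log(n)/n}$.

That theorem requires the true number of experts $k_*$ to be known, and it does not control how the constant depends on $k_*$. Later analyses of related gates let the fitted number exceed $k_*$. They keep both numbers fixed, and their rates for over-fitted experts drop to $n^{-1/4}$ or below (H. Nguyen et al., 2024, 2025; N. V. Nguyen et al., 2025). This leaves open how many experts a model can have before an individual expert becomes harder to estimate.

We answer this question for competition. The starting observation is that an expert ranked strictly above the last active position cannot be duplicated, because its copy would also be selected and would displace another expert. On a region where the first $K$ scores are separated, all surplus experts can therefore act only through position $K$. We treat that position as a nuisance and cancel its first-order effect.

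Our contributions are the following.

1. We prove the Hellinger lower bound for leading experts with a constant free of the number of experts (Theorem 4.2).
2. We construct an estimator of these experts with error $O(n^{-1/2}+k\log(n)/n)$, uniformly over true models with at most $k$ experts (Theorem 4.3). For a fixed true model, we remove both the knowledge of $k_*$ and the logarithm from the rate of Pham et al., for all experts and all $K\ge1$ (Corollary 4.4).
3. We show that no estimator keeps the rate $n^{-1/2}$ once $k\gg\sqrt n/\log n$. The second term of our rate is optimal up to a factor $n^{o(1)}$ for $k\le n^{2/3}$ (Theorem 4.5).

## 2 Background

Let $\Theta\subset\mathbb R^q\times(0,\infty)$ be compact, let $g(x,W)$ be the expert function, and fix $K\ge1$. Write $\mathcal O_k$ for the set of measures $G=\sum_{i=1}^{k'}\delta_{\theta_i}$ with $K\le k'\le k$ and indexed atoms $\theta_i=(W_i,\sigma_i)\in\Theta$. Put $\mathcal O_\infty=\bigcup_k\mathcal O_k$.

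At an input $x$, experts are ranked by decreasing score $|g(x,W_i)|$, with ties broken by index. Let $i^G_r(x)$ be the expert of rank $r$, let $s_r^G(x)$ be its score, and let $\eta_r^G(x)=(g(x,W_i),\sigma_i)$ for $i=i^G_r(x)$. Set $s_r^G=-\infty$ for $r>k'$. With $f_{\mu,\sigma}$ the Gaussian density of mean $\mu$ and variance $\sigma$, the competition model is

$$
p_G(\cdot|x)=P_{\eta^G(x)},\qquad P_\eta=\sum_{r=1}^K w_r(\eta)f_{\mu_r,\sigma_r},\qquad w_r(\eta)=\frac{e^{|\mu_r|}}{\sum_{l=1}^Ke^{|\mu_l|}},
$$

where $\eta=(\mu_r,\sigma_r)_{r\le K}$.

We observe i.i.d. pairs $(X_a,Y_a)$, $a\le n$, with $Y_a|X_a\sim p_{G_*}(\cdot|X_a)$ and $G_*=\sum_{j=1}^{k_*}\delta_{\theta_j^*}$. The log-likelihood $\ell_n(G)=\sum_a\log p_G(Y_a|X_a)$ is discontinuous in $G$. We therefore call an MLE any measurable $\widehat G_{n,k}\in\mathcal O_k$ with $\ell_n(\widehat G_{n,k})\ge\sup_{\mathcal O_k}\ell_n-1$.

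With $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$, define

$$
\bar h(G,G_*)=\mathbb E_X\,h\big(p_G(\cdot|X),p_{G_*}(\cdot|X)\big),\qquad H^2(G,G_*)=\mathbb E_X\,h^2\big(p_G(\cdot|X),p_{G_*}(\cdot|X)\big),
$$

so that $\bar h\le H$. Theorem 4.2 of Pham et al. (2024) states that

$$
\bar h(G,G_*)\gtrsim\mathcal D(G,G_*)\quad\text{for all }G\text{ with exactly }k_*\text{ atoms},\tag{1}
$$

and deduces the rate $\sqrt{\log(n)/n}$ in $\mathcal D$. Their Voronoi loss $\mathcal D$ is bounded, and near $G_*$ it is equivalent to $\sum_j\|\theta_j-\theta_j^*\|$ after relabeling. Table 1 lists the closest results.

| Work | Gate | Number of experts | Expert error |
|---|---|---|---|
| Pham et al. (2024) | top-$K$ competition | fixed, known | $(\log(n)/n)^{1/2}$ |
| N. V. Nguyen et al. (2025) | smooth competition | fixed, over-specified | $(\log(n)/n)^{1/4}$ if over-fitted |
| H. Nguyen et al. (2026) | top-$K$ linear router | fixed, known | $(\log(n)/n)^{1/2}$, explicit in the separation |
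| Corollary 4.4 | top-$K$ competition | fixed, unknown | $n^{-1/2}$, all experts |
| Theorem 4.3 | top-$K$ competition | growing, unknown, at most $k$ | $n^{-1/2}+k\log(n)/n$, leading experts |

*Table 1: Expert estimation rates. The last row takes $\nu=1$ in assumption (A3) below.*

## 3 The Debiased Estimator

### 3.1 Leading Experts

For a closed ball or cube $B$ in the input space, define the margin

$$
\Gamma_R(G,B)=\min_{x\in B}\ \min_{r\le R}\ \big(s_r^G(x)-s_{r+1}^G(x)\big),\qquad \Gamma_0=+\infty .
$$

If $\Gamma_R(G,B)>0$, then $i_1^G,\dots,i_R^G$ are locally constant on $B$, hence constant.

An expert is **$(b,\gamma)$-leading** in $G$ if it has some rank $r\le K-1$ on a ball $B$ of radius $b$ with $\Gamma_{K-1}(G,B)\ge\gamma$. For the usual choice $K=2$, this says that it beats every other expert by $\gamma$ on some ball of radius $b$. Rank $K$ may change hands arbitrarily often inside that ball, and nothing is required outside it.

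### 3.2 Orthogonal Test Functions

For distinct pairs $\eta_1,\dots,\eta_K$, the $3K$ functions $f_{\eta_l}$, $\partial_\mu f_{\eta_l}$, $\partial_\sigma f_{\eta_l}$ are linearly independent. Indeed, they are Gaussians times polynomials of degrees $0,1,2$. In a vanishing combination, the Gaussian with the lexicographically largest $(\sigma,\mu)$ dominates as $y\to+\infty$, so its polynomial is zero, and one continues by induction.

Inverting their Gram matrix in $L^2(\mathbb R)$ gives, for each $r$, a unique $\Psi_r(\cdot;\eta):\mathbb R\to\mathbb R^2$ with coordinates in their span such that $U_r(\mu,\sigma)=\int\Psi_r(y;\eta)f_{\mu,\sigma}(y)\,dy$ satisfies

$$
U_r(\eta_l)=0,\qquad DU_r(\eta_l)=\frac{\mathbf 1\{l=r\}}{w_r(\eta)}I_2\qquad(l=1,\dots,K).\tag{2}
$$

### 3.3 The Algorithm

We use two independent samples of size $n$. The first gives $\widehat G=\widehat G_{n,k}$. Suppose that its expert $\widehat\theta_i=(\widehat W_i,\widehat\sigma_i)$ has rank $r$ on a ball $B$ with $\Gamma_{K-1}(\widehat G,B)>0$. Let

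$$
J(x)=\begin{pmatrix}\nabla_Wg(x,\widehat W_i)^\top&0\\0&1\end{pmatrix}.
$$

On the second sample, compute

$$
\widetilde\theta_i=\widehat\theta_i+\Big(\sum_{X_a\in B}J(X_a)^\top J(X_a)\Big)^{-1}\sum_{X_a\in B}J(X_a)^\top\Psi_r\big(Y_a;\eta^{\widehat G}(X_a)\big).\tag{3}
$$

If the matrix is singular, set $\widetilde\theta_i=\widehat\theta_i$. Given $(b,\gamma)$, the algorithm outputs $\widetilde\theta_i$ for every $(b,\gamma/2)$-leading expert of $\widehat G$, using any ball that witnesses this property. The balls are thus chosen from the first sample.

## 4 Statistical Guarantees with an Unknown Number of Experts

**Problem setting.** Let $\mathcal W$ be the projection of $\Theta$ on $\mathbb R^q$. We assume the following throughout.

- **(A1)** The input space $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The law $P_X$ has a Lebesgue density bounded away from zero on $\mathcal X$. The function $g$ is $C^2$ on $\mathbb R^d\times\mathbb R^q$.
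- **(A2)** For $W\ne W'$ in $\mathcal W$, the function $g(\cdot,W)-g(\cdot,W')$ is nonzero almost everywhere on $\mathcal X$. So is $v^\top\nabla_Wg(\cdot,W)$ for $W\in\mathcal W$ and $v\neq0$.
- **(A3)** There are $A_0$ and $\nu\in\{1,2\}$ such that, for $n\ge\max(k,2)$ and any $x_1,\dots,x_{2n}\in\mathcal X$, the array $(i_r^G(x_a))_{r\le K,\,a\le2n}$ takes at most $n^{A_0k^\nu}$ values as $G$ ranges over $\mathcal O_k$.

Polynomial $g$ satisfies (A3) with $\nu=1$. The array is determined by the signs of at most $nk^2$ polynomials $g(x_a,W_i)^2-g(x_a,W_j)^2$ in at most $qk$ variables, and $s$ polynomials of degree at most $D$ in $v$ variables have at most $(CDs)^v$ sign vectors (Pollack and Roy, 1993). The same argument covers a sigmoid, softplus or tanh applied to a polynomial.

Every real-analytic $g$ satisfies (A3) with $\nu=2$. On compact boxes, the sets $\{x:|g(x,W)|>|g(x,W')|\}$ form a definable family in an o-minimal structure, so they have finite VC dimension (van den Dries, 1998, Chapter 5). Sauer's lemma then applies to each pair of experts.

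These hypotheses are stronger than those stated by Pham et al. For analytic $g$, (A2) is their linear independence condition together with injectivity of $W\mapsto g(\cdot,W)$.

Constants $c,C>0$ depend only on $(\mathcal X,P_X,\Theta,g,K)$ and, where these appear, on $(b,\gamma)$. Except in Corollary 4.4 and its proof, they do not depend on $n$, $k$, $k_*$ or $G_*$.

**Theorem 4.1 (Density Estimation).** *Let $G_*\in\mathcal O_\infty$, $n\ge\max(k,2)$ and $t\ge1$. With probability at least $1-3e^{-t}$, every $G\in\mathcal O_k$ satisfies*

$$
\ell_n(G)-\ell_n(G_*)+\tfrac23nH^2(G,G_*)\le C(k^\nu\log n+t).\tag{4}
$$

*If $G_*\in\mathcal O_k$, then on this event $H^2(\widehat G_{n,k},G_*)\le C(k^\nu\log n+t)/n$.*

Appendix B.1 proves this by standard methods. The next theorem converts density error into parameter error.

**Theorem 4.2 (Hellinger Lower Bound).** *Fix $b,\gamma>0$. For all $G,G_*\in\mathcal O_\infty$ and every $(b,\gamma)$-leading expert $\theta_j^*$ of $G_*$,*

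$$
\min_i\|\theta_i-\theta_j^*\|\le C\,\bar h(G,G_*).
$$

*Moreover, let $B$ be a witnessing ball and suppose $\bar h(G,G_*)\le c$. Then $\Gamma_{K-1}(G,B)\ge\gamma/2$, and the bound holds for the expert of $G$ that has the same rank on $B$ as $\theta_j^*$.*

Appendix B.2 contains the proof. The MLE therefore recovers leading experts at the rate $\sqrt{k^\nu\log(n)/n}$, so over-specification does not produce an $n^{-1/4}$ rate. Debiasing squares this error.

**Theorem 4.3 (Parameter Estimation).** *Fix $b,\gamma>0$. Let $G_*\in\mathcal O_k$, $t\ge1$ and $k^\nu\log n+t\le cn$. With probability at least $1-Ce^{-t}$, there is an injection $i\mapsto j(i)$ from the outputs of the algorithm to the true experts, whose range contains every $(b,\gamma)$-leading true expert, such that*

$$
\max_i\|\widetilde\theta_i-\theta^*_{j(i)}\|\le C\Big(\sqrt{\frac tn}+\frac{k^\nu\log n}{n}\Big).
$$

Appendix B.3 contains the proof. When $G_*$ is fixed, as in Pham et al., we can also treat experts that only ever have rank $K$. This includes all experts when $K=1$.

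**Corollary 4.4 (All Experts of a Fixed Model).** *Fix $G_*$. Suppose that each true expert is selected with positive probability and that the true scores are almost surely distinct.*

*(a) For every $k\ge K$ there is $C_k<\infty$ such that $\sum_{j=1}^{k_*}\min_i\|\theta_i-\theta_j^*\|\le C_k\,\bar h(G,G_*)$ for all $G\in\mathcal O_k$. If each true expert has rank at most $K-1$ with positive probability, then $C_k$ can be taken independent of $k$.*

*(b) There is an estimator $\widetilde G_n$, using no knowledge of $k_*$, $b$ or $\gamma$, that has $k_*$ atoms with probability tending to one and satisfies $\mathcal D(\widetilde G_n,G_*)=O_P(n^{-1/2})$.*

Appendix B.4 contains the proof. Part (a) with $k=k_*$ gives (1). Some selection condition is needed for (1), although Pham et al. do not state one: an expert whose score stays strictly below the top $K$ can be moved without changing the density.

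The restriction to leading experts cannot be dropped from the $k$-free bound. For $K=1$ and $\mathcal X=[0,1]$, the $k$ quadratic experts $2-(x-i/k)^2$ imitate the constant expert $2$ to accuracy $O(k^{-2})$, yet none has coefficients near it.

**Minimax rate.** Let $d\ge2$ and $K\ge2$. Take $X$ uniform on $\mathcal X=[0,1]^d$, affine experts $g(x,W)=W^\top(1,x)$, and $\Theta=[-K-4,K+4]^{d+1}\times[1,3/2]$. Define

$$
\mathcal C_k=\{G\in\mathcal O_k:\Gamma_{K-1}(G,\mathcal X)\ge1/2\}.
$$

Let $T(G)$ be either the vector $W$ or the variance $\sigma$ of the expert of rank $K-1$. Let $\mathcal R(n,k)$ be the supremum of those $\delta$ for which every estimator $\widehat T$ based on $n$ observations satisfies

$$
\sup_{G\in\mathcal C_k}\mathbb P_G\big(\|\widehat T-T(G)\|\ge\delta\big)\ge\tfrac14 .
$$

**Theorem 4.5 (Sharp Threshold).** *Let $k=k_n\ge K$. For either choice of $T$, the following hold as $n\to\infty$.*

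*(a) For all large $n$, $\;cn^{-1/2}\le\mathcal R(n,k)\le C\big(n^{-1/2}+k\log(n)/n\big)$.*

*(b) If $k\log(n)/\sqrt n\to\infty$, then $\sqrt n\,\mathcal R(n,k)\to\infty$.*

*(c) If $\sqrt n\le k\le n^{2/3}$, then $\mathcal R(n,k)\ge(k/n)\exp\big(-C(\log n)^{2/3}\big)$ for all large $n$.*

*Consequently, $\mathcal R(n,k_n)=O(n^{-1/2})$ if and only if $k_n=O(\sqrt n/\log n)$.*

The proof, in Appendix B.5, has two ingredients. By reflection for the heat equation, a small change in a leading expert can be offset by changing the variance and sign of the last active expert on a small fraction of inputs. That fraction can then be hidden in thin, randomly tilted bands. A band costs a bounded number of experts and remains undetectable while it holds $o(\log n)$ observations, which explains the logarithm in the threshold.

## 5 Related Work

### 5.1 Sparse Mixture of Experts

The model and inequality (1) come from Pham et al. (2024). N. V. Nguyen et al. (2025) study a smooth version of competition under fixed over-specification. For top-$K$ linear routers, H. Nguyen et al. (2024, 2025) obtain slow rates for over-fitted experts. The first of these papers enlarges the number of active experts in the fitted model, whereas we keep $K$ unchanged.

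H. Nguyen et al. (2026) quantify the effect of expert separation when the number of experts and a common variance are known. They also use test functions and restriction inequalities to pass from a single input to whole experts. We fix the margin and let the number of experts grow.

Ghosh et al. (2026) and He et al. (2026) track the number of experts in bounds on prediction error, rather than on the error of individual experts. The counting of routing patterns in Theorem 4.1 is used by Ghosh et al. (2026) and H. Nguyen et al. (2026), and we claim no novelty for it.

### 5.2 Semiparametric Estimation

One-step correction with orthogonal moments and sample splitting is an established method (Bickel et al., 1993; Chernozhukov et al., 2018). Our threshold resembles the sparsity threshold $\sqrt n/\log p$ for inference on one coefficient in high-dimensional regression (Cai and Guo, 2017). Lower bounds through mixtures of hypotheses and second moments follow Ingster and Suslina (2003) and Robins et al. (2009). The new ingredients here are the rigidity of the first $K-1$ ranks and the construction of indistinguishable competition models.

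## 6 Conclusion

Under competition, leading experts can be estimated at the parametric rate among as many as $O(\sqrt n/\log n)$ experts of unknown number. This order cannot be increased, even for affine experts.

The lower bound is a worst-case statement and uses a special relation between two expert means. We do not determine the minimax rate for $k>n^{2/3}$, the threshold for $d=1$, or the threshold for general analytic experts, where our upper bound has $k^2$ in place of $k$. Our estimator starts from a global MLE, and we make no claim about its computational cost.

## References

- P. Bickel, C. Klaassen, Y. Ritov, J. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.
- T. Cai, Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.
- V. Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
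- S. Ghosh, H. Nguyen, A. Rinaldo (2026). Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.
- S. He, B. Yang, J. Hu, Z. Gao, Y. Yang (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
- Y. Ingster, I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- T. Liang, A. Rakhlin, K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT.*
- H. Nguyen, P. Akbarian, F. Yan, N. Ho (2024). Statistical perspective of top-K sparse softmax gating mixture of experts. *ICLR.* arXiv:2309.13850.
- H. Nguyen, T. Doan, Q. Pham, N. Bui, N. Ho, A. Rinaldo (2025). On DeepSeekMoE: statistical benefits of shared experts and normalized sigmoid gating. arXiv:2505.10860.
- H. Nguyen, D. Le, A. Rinaldo, N. Ho (2026). When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.
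- N. V. Nguyen et al. (2025). CompeteSMoE: statistically guaranteed mixture of experts training via competition. arXiv:2505.13380.
- Q. Pham et al. (2024). CompeteSMoE: effective training of sparse mixture of experts via competition. arXiv:2402.02526.
- R. Pollack, M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.
- J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- L. N. Trefethen (2013). *Approximation Theory and Approximation Practice.* SIAM.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $K$, $k_*$, $k$ | active, true and maximal numbers of experts |
| $i_r^G$, $s_r^G$, $\eta_r^G$ | index, score and (mean, variance) at rank $r$ |
| $\Gamma_R(G,B)$ | smallest of the first $R$ score gaps on $B$ |
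| $\bar h$, $H$ | mean and root mean square conditional Hellinger distance |
| $\Psi_r$ | test function defined by (2) |
| $\mathrm{TV}$, $\chi^2$ | total variation distance and chi-square divergence |

Estimators and balls are chosen measurably. Suprema over $G$ are understood in outer expectation where needed.

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Write $u_G(x)=h^2(p_G(\cdot|x),p_{G_*}(\cdot|x))\in[0,1]$.

**Step 1: Discretization.** Fix at most $2n$ inputs $x_a$. Group the elements of $\mathcal O_k$ by their number of atoms, their array $(i_r^G(x_a))$, and the grid cubes of side $1/n$ containing their atoms. By (A3), there are at most $n^{Ck^\nu}$ groups.

Two members $G,G'$ of a group select the same indices at each $x_a$. The corresponding means, variances and log-weights differ by at most $C/n$. Hence

$$
|\log p_G(y|x_a)-\log p_{G'}(y|x_a)|\le\frac{C(1+y^2)}n,\qquad|u_G(x_a)-u_{G'}(x_a)|\le\frac Cn.\tag{5}
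$$

The second bound follows from the first, the inequality $|\sqrt p-\sqrt{p'}|\le\frac12\sqrt{p+p'}\,|\log(p/p')|$, and the triangle inequality for $h$. Choose one representative in each group.

**Step 2: The likelihood.** Given $X_1,\dots,X_n$, each fixed $G$ satisfies

$$
\mathbb E\exp\{\tfrac12(\ell_n(G)-\ell_n(G_*))\}=\prod_a(1-u_G(X_a))\le\exp\Big\{-\sum_au_G(X_a)\Big\}.
$$

Apply Markov's inequality and a union bound over the representatives. Also, Jensen's inequality gives $\mathbb E\exp(cn^{-1}\sum_aY_a^2)\le C$, so $n^{-1}\sum_aY_a^2\le Ct$ with probability at least $1-e^{-t}$. By (5), with probability at least $1-2e^{-t}$, all $G\in\mathcal O_k$ satisfy

$$
\ell_n(G)-\ell_n(G_*)+2\sum_au_G(X_a)\le C(k^\nu\log n+t).\tag{6}
$$

**Step 3: The design.** We use offset symmetrization, as in Liang et al. (2015). Let $X'_a$ be independent copies of $X_a$, let $\epsilon_a$ be independent random signs, and put $u_a=u_G(X_a)$, $u_a'=u_G(X'_a)$. Jensen's inequality and exchangeability give

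$$
\mathbb E\sup_G\exp\Big\{\tfrac12\Big(nH^2(G,G_*)-3\sum_au_a\Big)\Big\}\le\mathbb E\sup_G\exp\sum_a\Big\{\epsilon_a(u'_a-u_a)-\tfrac12(u_a'+u_a)\Big\}.
$$

For fixed $G$, the last exponential has expectation at most $1$ over the signs, because $(u'_a-u_a)^2\le u'_a+u_a$. By Step 1, the right side is at most $n^{Ck^\nu}$. So with probability at least $1-e^{-t}$, all $G\in\mathcal O_k$ satisfy

$$
nH^2(G,G_*)\le3\sum_au_G(X_a)+C(k^\nu\log n+t).
$$

Together with (6), this gives (4). If $G_*\in\mathcal O_k$, then $\ell_n(\widehat G_{n,k})\ge\ell_n(G_*)-1$, which gives the last claim. ∎

### B.2 Proof of Theorem 4.2

Let $\mathcal Z\subset\mathbb R\times(0,\infty)$ be a compact rectangle containing all pairs $(g(x,W),\sigma)$ of the model. For $\gamma\ge0$, set

$$
\mathcal H_\gamma=\{\eta\in\mathcal Z^K:|\mu_r|-|\mu_{r+1}|\ge\gamma\text{ for all }r<K\}.
$$

**Lemma B.1.** *Let $\gamma>0$, $\eta\in\mathcal H_\gamma$, $\eta'\in\mathcal H_0$ and $r\le K$. Then $\sup_y\|\Psi_r(y;\eta)\|\le C$, and*

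$$
\Big\|\int\Psi_r(y;\eta)P_{\eta'}(y)\,dy-(\eta'_r-\eta_r)\Big\|\le C\|\eta'-\eta\|^2,\tag{7}
$$

$$
\|\eta'-\eta\|\le C\,h(P_\eta,P_{\eta'}).\tag{8}
$$

**Lemma B.2.** *For each $a>0$ there is $c_a>0$ such that, whenever $P_X(S)\ge a$, $W,W'\in\mathcal W$ and $\|v\|=1$,*

$$
\int_S|g(\cdot,W)-g(\cdot,W')|\,dP_X\ge c_a\|W-W'\|,\qquad\int_S|v^\top\nabla_Wg(\cdot,W)|\,dP_X\ge c_a .
$$

#### B.2.1 Main Proof

Put $\delta=\bar h(G,G_*)$, and let $r\le K-1$ be the rank of $\theta_j^*$ on $B$. Since $\eta^{G_*}(x)\in\mathcal H_\gamma$ on $B$, inequality (8) yields

$$
\int_B\|\eta^G-\eta^{G_*}\|\,dP_X\le C\delta.\tag{9}
$$

All scores are $L$-Lipschitz in $x$ for one constant $L\ge1$. Order statistics are $1$-Lipschitz in the maximum norm. Thus $s_l^G$ and $s_l^{G_*}$ are $L$-Lipschitz for $l\le K$, however many experts there are.

Suppose $|s_l^G(x_0)-s_l^{G_*}(x_0)|>\gamma/4$ for some $x_0\in B$ and $l\le K$. Then this difference exceeds $\gamma/8$ at all points of $B$ within distance $\gamma/(16L)$ of $x_0$. By (A1), those points have probability bounded below by a positive constant. So (9) forces $\delta>\delta_0$ for a constant $\delta_0>0$.

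If $\delta\le\delta_0$, it follows that $\Gamma_{K-1}(G,B)\ge\gamma/2$. A single expert $i$ of $G$ then has rank $r$ throughout $B$, and (9) gives

$$
\int_B\big(|g(\cdot,W_i)-g(\cdot,W_j^*)|+|\sigma_i-\sigma_j^*|\big)\,dP_X\le C\delta .
$$

Lemma B.2 yields $\|\theta_i-\theta_j^*\|\le C\delta$. If $\delta>\delta_0$, the first claim of the theorem holds with $C=\operatorname{diam}(\Theta)/\delta_0$. ∎

#### B.2.2 Proof of Lemma B.1

The Gram matrix of Section 3.2 is continuous and invertible on the compact set $\mathcal H_\gamma$, and the weights are bounded below. Hence $\Psi_r$ is uniformly bounded, and so are the second derivatives of $U_r$ on $\mathcal Z$. By Taylor's formula and (2),

$$
\int\Psi_rP_{\eta'}=\sum_lw_l(\eta')U_r(\eta'_l)=\frac{w_r(\eta')}{w_r(\eta)}(\eta'_r-\eta_r)+O(\|\eta'-\eta\|^2).
$$

Since $w_r$ is Lipschitz, (7) follows.

We have $\int\Psi_rP_\eta=0$. Summing (7) over $r$ therefore gives

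$$
\|\eta'-\eta\|\le C\|P_{\eta'}-P_\eta\|_1+C\|\eta'-\eta\|^2 .
$$

As $\|P_{\eta'}-P_\eta\|_1\le2\sqrt2\,h(P_\eta,P_{\eta'})$, this proves (8) when $\|\eta'-\eta\|\le c$.

The pairs with $\|\eta'-\eta\|\ge c$ form a compact set, so it remains to show that $P_\eta=P_{\eta'}$ implies $\eta=\eta'$. Distinct Gaussian densities are linearly independent, so each of the $K$ distinct components of $\eta$ occurs in $\eta'$. Thus $\eta'$ is a permutation of $\eta$. Both are sorted and $\eta$ has strict gaps, so they are equal. ∎

#### B.2.3 Proof of Lemma B.2

Let $\mathcal F$ consist of the functions $(g(\cdot,W)-g(\cdot,W'))/\|W-W'\|$ with $W\neq W'$ and the functions $v^\top\nabla_Wg(\cdot,W)$ with $\|v\|=1$. This set is compact in $C(\mathcal X)$. Indeed, along a subsequence the parameters and unit directions converge, and difference quotients whose endpoints merge converge uniformly to a directional derivative.

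If the lemma failed, there would be $\varphi_m\to\varphi$ in $\mathcal F$ and sets $S_m$ with $P_X(S_m)\ge a$ and $\int_{S_m}|\varphi_m|\,dP_X\to0$. Then $\int_{S_m}|\varphi|\,dP_X\to0$. By (A2), some $s>0$ satisfies $P_X(|\varphi|<s)\le a/2$. Hence $\int_{S_m}|\varphi|\,dP_X\ge sa/2$, a contradiction. ∎

### B.3 Proof of Theorem 4.3

**Lemma B.3.** *Fix $\widehat G,G_*\in\mathcal O_\infty$ and a ball $B\subset\mathcal X$ of radius at least $b$ with $\Gamma_{K-1}(\widehat G,B)\ge\gamma$. Suppose that $\widehat\theta_i$ and $\theta_j^*$ have the same rank $r\le K$ throughout $B$ in their respective models. For $1\le t\le cn$, the correction (3) satisfies*

$$
\|\widetilde\theta_i-\theta_j^*\|\le C\big(\sqrt{t/n}+H^2(\widehat G,G_*)\big)
$$

*with probability at least $1-Ce^{-t}$.*

#### B.3.1 Main Proof

Condition on a first sample in the event of Theorem 4.1. Then $H=H(\widehat G,G_*)$ satisfies $H^2\le C(k^\nu\log n+t)/n$, which is as small as we wish once $c$ is small.

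Let $i$ be an output, with ball $B_i$. Apply Theorem 4.2 with the two measures exchanged and margin $\gamma/2$. It gives a true expert $j(i)$ of the same rank throughout $B_i$, with $\|\widehat\theta_i-\theta^*_{j(i)}\|\le CH$.

On its ball, a $(b,\gamma/2)$-leading expert differs in score by at least $\gamma/2$ from every other expert of the same measure. Since $g$ is Lipschitz in $W$, it is at distance at least $c\gamma$ from every other atom. For small $H$, this makes $i\mapsto j(i)$ injective.

Now let $\theta_j^*$ be $(b,\gamma)$-leading. Theorem 4.2 provides an output $i$ with $\|\widehat\theta_i-\theta_j^*\|\le CH$. Then $\|\theta_j^*-\theta^*_{j(i)}\|\le2CH$, and the same isolation property gives $j=j(i)$.

Distinct outputs of equal rank have disjoint balls of radius $b$, so there are at most $C$ outputs. Lemma B.3 and a union bound complete the proof, using $t/n\le\sqrt{t/n}$. ∎

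#### B.3.2 Proof of Lemma B.3

Put $\Delta=\theta_j^*-\widehat\theta_i$ and $H=H(\widehat G,G_*)$. Integrating (8) over $B$ and applying Lemma B.2 gives $\|\Delta\|\le CH$. Define

$$
\Sigma_n=\frac1n\sum_a\mathbf 1_B(X_a)J(X_a)^\top J(X_a),\qquad
\xi_a=\mathbf 1_B(X_a)J(X_a)^\top\big[\Psi_r(Y_a;\eta^{\widehat G}(X_a))-J(X_a)\Delta\big].
$$

When $\Sigma_n$ is invertible, $\widetilde\theta_i-\theta_j^*=\Sigma_n^{-1}n^{-1}\sum_a\xi_a$.

For $x\in B$, Taylor's formula gives $\eta_r^{G_*}(x)-\eta_r^{\widehat G}(x)=J(x)\Delta+O(\|\Delta\|^2)$. By (7) and (8),

$$
\|\mathbb E[\xi_a\mid X_a=x]\|\le C\,h^2\big(p_{\widehat G}(\cdot|x),p_{G_*}(\cdot|x)\big)+C\|\Delta\|^2 .
$$

Hence $\|\mathbb E\xi_a\|\le CH^2$. Lemma B.2 and the Cauchy–Schwarz inequality give $\mathbb E\Sigma_n\succeq c_1I$ for a constant $c_1>0$.

All summands are bounded. Hoeffding's inequality, applied entrywise, shows that with probability at least $1-Ce^{-t}$ we have $\Sigma_n\succeq c_1I/2$ and $\|n^{-1}\sum_a\xi_a-\mathbb E\xi_1\|\le C\sqrt{t/n}$. ∎

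### B.4 Proof of Corollary 4.4

**Part (a).** Each true expert $j$ is selected at an interior point of $\mathcal X$ where all true scores differ. It therefore has a constant rank $r\le K$ on a ball $B_j$ with $\Gamma_K(G_*,B_j)>0$.

For $G\in\mathcal O_k$, some expert $i$ of $G$ has rank $r$ on a set $S\subset B_j$ with $P_X(S)\ge P_X(B_j)/k$. Integrate (8) over $S$ and apply Lemma B.2 to get $\|\theta_i-\theta_j^*\|\le C_k\bar h(G,G_*)$. Under the additional hypothesis, we can choose $r\le K-1$ and use Theorem 4.2 instead.

**Part (b).** On the first sample, let $\widehat k$ maximize $\ell_n(\widehat G_{n,k})-k\sqrt n$ over $K\le k\le K+\log n$. Apply (4) to the largest of these classes with $t=\log n$. With probability tending to one, all these $k$ satisfy

$$
\ell_n(\widehat G_{n,k})\le\ell_n(G_*)+C\log^3n-\tfrac23nH^2(\widehat G_{n,k},G_*),
$$

while $\ell_n(\widehat G_{n,k_*})\ge\ell_n(G_*)-1$. The penalty therefore excludes $k>k_*$. If $k<k_*$, two distinct true atoms share a nearest fitted atom, so (a) gives $H\ge c$, and this $k$ is excluded too. Hence $\mathbb P(\widehat k=k_*)\to1$.

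Put $\widehat G=\widehat G_{n,\widehat k}$. By Theorem 4.1, $H^2(\widehat G,G_*)=O_P(\log(n)/n)$. By (a), $\widehat G$ has $k_*$ atoms with probability tending to one, and after relabeling they converge in probability to the true atoms.

For each atom $i$, let $c_i$ be the supremum of those $s$ for which $i$ is selected on a ball $B\subset\mathcal X$ of radius $s$ with $\Gamma_K(\widehat G,B)\ge s$. Apply (3) on such a ball with $s\ge c_i/2$, leaving the atom unchanged if no ball exists. Set $\widetilde G_n=\sum_i\delta_{\widetilde\theta_i}$.

The fitted scores converge uniformly to the true scores. The balls $B_j$ from part (a) thus show that $\min_ic_i\ge c_*$ with probability tending to one, for some $c_*>0$. With probability tending to one, the first $K$ ranks of $\widehat G$ and $G_*$ then agree on each chosen ball. Lemma B.3 with $b=\gamma=c_*/2$ gives $\sum_j\|\widetilde\theta_j-\theta_j^*\|=O_P(n^{-1/2})$. ∎

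### B.5 Proof of Theorem 4.5

Let $\|\cdot\|_*$ be the norm of $\mathbb L=L^2(dy/f_{1,1}(y))$. The map $(\mu,\sigma)\mapsto f_{\mu,\sigma}$ is holomorphic with values in the complexification of $\mathbb L$ for $\mu\in\mathbb C$ and $|\sigma-1|<1$, because the latter condition means $\operatorname{Re}(1/\sigma)>1/2$. Define

$$
D=e^4\big[(f+\partial_\mu f+\partial_\sigma f)_{5,1}-(f+\partial_\mu f)_{1,1}\big].
$$

**Lemma B.4 (Reflection).** *For every $N\ge1$ there are $(\mu_l,\sigma_l)\in\{-1,1\}\times[1,3/2]$ and $\alpha_l\in\mathbb R$, $l=1,\dots,2N$, such that*

$$
\Big\|D-\sum_l\alpha_l(f_{\mu_l,\sigma_l}-f_{1,1})\Big\|_*\le Ce^{-cN},\qquad\sum_l|\alpha_l|\le\Lambda_N:=\exp(CN^{2/3}).
$$

#### B.5.1 Main Proof

For the upper bound in (a), split the sample and apply Theorem 4.3 with $b=\gamma=1/2$ and a large constant $t$. The only admissible ball is the one inscribed in the cube, and we report the output of rank $K-1$ on it. If $k\log n>cn$, the bound follows from the boundedness of $\Theta$. We turn to the lower bounds.

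**Step 1: Two families of response densities.** Fix $N$, take the labels $l=1,\dots,2N$ from Lemma B.4, and add $(\mu_0,\sigma_0)=(1,1)$. Let $\tau>0$ satisfy $\pi:=\tau\Lambda_N\le e^{-5}$. For $z\in[0,\tau]$, let $p_{z,l}=P_\eta$, where $\eta$ consists of

- the $K-2$ components $(K+3,1),\dots,(6,1)$, absent if $K=2$;
- the target component $(5+z,\,1+z)$;
- the last component $(\mu_l(1-e^4z),\,\sigma_l)$.

The softmax denominator is $Z(z)=e^{5+z}+e^{1-e^4z}+\text{const}$, so $Z'(0)=0$. With $w=e/Z(0)$, this gives

$$
\partial_zp_{z,0}\big|_{z=0}=wD,\qquad p_{0,l}-p_{0,0}=w(f_{\mu_l,\sigma_l}-f_{1,1}).\tag{10}
$$

The first two derivatives of $z\mapsto p_{z,l}$ are bounded in $\mathbb L$, uniformly in $l$ and $N$.

The densities $p_{0,0}$ and $p_{\tau,0}$ come from members of $\mathcal C_K$ with constant experts. Their Hellinger distance is at most $C\tau$, and their targets are at distance $\tau$. Le Cam's two-point bound with $\tau=c/\sqrt n$ proves the lower bound in (a).

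**Step 2: Matching the averages.** For $l\ge1$, put $\pi_{0,l}=\tau\alpha_l^+$ and $\pi_{\tau,l}=\tau\alpha_l^-$. For $z\in\{0,\tau\}$, put $\pi_{z,0}=1-\sum_{l\ge1}\pi_{z,l}\ge1-\pi$ and $\bar p_z=\sum_l\pi_{z,l}p_{z,l}$. By (10), in $\mathbb L$,

$$
\bar p_\tau-\bar p_0=\tau w\Big[D-\sum_l\alpha_l(f_{\mu_l,\sigma_l}-f_{1,1})\Big]+O(\tau^2+\tau\pi).
$$

Since $\bar p_0\ge cf_{1,1}$ and $\tau\le\pi$, we obtain $h(\bar p_0,\bar p_\tau)\le C(\tau e^{-cN}+\pi^2)$.

Let $\bar Q_z$ be the law of $n$ independent pairs with $X$ uniform and $Y\sim\bar p_z$ independent of $X$. Then

$$
\mathrm{TV}(\bar Q_0,\bar Q_\tau)\le C\sqrt n\,(\tau e^{-cN}+\pi^2).\tag{11}
$$

**Step 3: Random bands.** Fix $z\in\{0,\tau\}$. Let $\zeta:\mathbb R\to\{0,\dots,2N\}$ be $1$-periodic. On $[0,1)$ it takes the values $l=1,\dots,2N$ on consecutive intervals of lengths $\pi_{z,l}$ starting at $0$, and it equals $0$ afterwards.

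Divide the cube into $m$ strips $(j-1)/m\le x_1<j/m$. Draw $\omega=(a_j,t_j)_{j\le m}$ uniformly from $[0,1]^{2m}$. In strip $j$, give $x$ the label

$$
l_\omega(x)=\zeta(v_j(x)),\qquad v_j(x)=x_2+a_j(mx_1-j+1)+t_j .
$$

Integration over $x_2$ shows that label $l$ occupies exactly the fraction $\pi_{z,l}$ of every strip. Let $Q_z$ be the law of $n$ observations with conditional density $p_{z,l_\omega(x)}$, averaged over $\omega$.

**Step 4: Realization by competition.** On strip $j$ we have $v_j\in[0,3]$. The breakpoints $\beta_1<\beta_2<\cdots$ of $\zeta$ in $(0,3)$ cut this range into at most $3(2N+1)\le9N$ intervals. For strip $j$ and interval $p$, introduce an affine expert with score

$$
1-e^4z+\kappa\sum_{i=1}^{j-1}\Big(x_1-\frac im\Big)+\kappa^2\sum_{i=1}^{p-1}\big(v_j(x)-\beta_i\big).
$$

If the interval has label $l$, the expert's mean is $\mu_l$ times this score and its variance is $\sigma_l$. Add $K-1$ constant experts for the first $K-1$ components of Step 1. Take

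$$
m=\Big\lfloor\frac{k-K}{9N}\Big\rfloor .
$$

For all sufficiently small $\kappa>0$, uniformly in $\omega$, the displayed scores are positive and the resulting measure belongs to $\mathcal C_k$.

For almost every $x$, the first sum is uniquely maximized by the strip containing $x$. For that strip, the second sum is uniquely maximized by the interval containing $v_j(x)$. So as $\kappa\downarrow0$, the conditional density converges in $L^1$ to $p_{z,l_\omega(x)}$.

By dominated convergence, $Q_z$ is a total variation limit of mixtures of sampling laws from $\mathcal C_k$. The target is constant within each mixture, and the targets for $z=0$ and $z=\tau$ are at distance $\tau$. Any estimator yields a test by choosing the nearer target, and the two error probabilities of a test sum to at least one minus the total variation distance. Therefore

$$
\mathrm{TV}(Q_0,Q_\tau)<\tfrac12\quad\Longrightarrow\quad\mathcal R(n,k)\ge\tau/2.\tag{12}
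$$

**Step 5: The second moment.** Fix $z$ and put

$$
\psi_l=\frac{p_{z,l}-p_{z,0}}{\sqrt{\bar p_z}}\in L^2(\mathbb R),\qquad\bar\psi=\sum_l\pi_{z,l}\psi_l .
$$

Then $\psi_0=0$. Since $\bar p_z\ge cf_{1-e^4z,1}$ and all variances lie in $[1,3/2]$, we have $\|\psi_l\|_2^2\le C_0$ with $C_0$ independent of $N$. Moreover,

$$
\int\frac{p_{z,l}\,p_{z,l'}}{\bar p_z}=1+\langle\psi_l-\bar\psi,\psi_{l'}-\bar\psi\rangle .
$$

Let $\omega'$ be an independent copy of $\omega$. Using the exact label fractions from Step 3, we get

$$
1+\chi^2(Q_z\|\bar Q_z)=\mathbb E\Big(1+\frac1m\sum_{j=1}^m\big(R_j-\|\bar\psi\|_2^2\big)\Big)^n,\tag{13}
$$

where

$$
R_j=\int_0^1F\big((a_j-a_j')u+t_j-t_j'\big)\,du,\qquad F(s)=\int_0^1\langle\psi_{\zeta(v+s)},\psi_{\zeta(v)}\rangle\,dv .
$$

The $R_j$ are i.i.d. Since $t_j-t'_j$ is uniform modulo $1$, their mean is $\|\bar\psi\|_2^2$.

Nonzero labels occur only in $[0,\pi]+\mathbb Z$, so

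$$
|F(s)|\le C_0\pi\,\mathbf 1\{\operatorname{dist}(s,\mathbb Z)\le\pi\}.
$$

An interval of length at most $1$ meets $\{s:\operatorname{dist}(s,\mathbb Z)\le\pi\}$ in measure at most $2\pi$. Hence

$$
|R_j|\le C_0\pi\min\Big\{1,\frac{2\pi}{|a_j-a'_j|}\Big\},\qquad\mathbb E\big[|R_j|\,\big|\,a_j,a'_j\big]\le2C_0\pi^2 .
$$

Multiply these bounds and use that $|a_j-a'_j|$ has density at most $2$. This gives $\mathbb ER_j^2\le C\pi^4\log(1/\pi)$.

Put $\lambda=n\pi/m$. The centered variables $V_j=(n/m)(R_j-\mathbb ER_j)$ satisfy $|V_j|\le2C_0\lambda$. The base of the power in (13) is nonnegative, so (13) is at most $(\mathbb Ee^{V_1})^m$. From $e^v\le1+v+v^2e^{|v|}$ we conclude that

$$
\log\big(1+\chi^2(Q_z\|\bar Q_z)\big)\le m\,e^{2C_0\lambda}\,\mathbb EV_1^2\le C\,n\pi^3\log(1/\pi)\,\lambda e^{2C_0\lambda}.\tag{14}
$$

Whenever the right side tends to zero, so does $\mathrm{TV}(Q_z,\bar Q_z)$.

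**Step 6: Choice of parameters.** For (b), fix $M>0$ and take $\tau=2M/\sqrt n$. Fix $N$ so large that the term $C\sqrt n\,\tau e^{-cN}$ in (11) is at most $1/4$. Then

$$
\pi\asymp n^{-1/2},\qquad\lambda=O(\sqrt n/k)=o(\log n).
$$

The right side of (14) is at most $n^{-1/2+o(1)}$, and $\sqrt n\,\pi^2\to0$. So $\mathrm{TV}(Q_0,Q_\tau)\le1/4+o(1)$, and (12) gives $\mathcal R(n,k)\ge M/\sqrt n$ for large $n$. Since $M$ is arbitrary, (b) follows.

For (c), take $N\asymp\log n$ with $e^{-cN}\le1/n$, and set $\tau=m/(n\Lambda_N)$. Then

$$
\lambda=1,\qquad\frac1n\le\pi=\frac mn\le\frac{Cn^{-1/3}}{\log n}.
$$

The right side of (14) is $O(1/\log^2n)$, and that of (11) tends to zero. Since $m\asymp k/\log n$, (12) gives

$$
\mathcal R(n,k)\ge\frac\tau2\ge\frac kn\exp\big(-C(\log n)^{2/3}\big).
$$

The final assertion follows from (a) and from the proof of (b) applied along a subsequence. ∎

#### B.5.2 Proof of Lemma B.4

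The heat equation $\partial_\mu^2f=2\partial_\sigma f$ and the Taylor series in $\mu$ give

$$
f_{\mu+s,1}+f_{\mu-s,1}=2\sum_{j\ge0}\frac{(2s^2)^j}{(2j)!}\,\partial_\sigma^jf_{\mu,1},
$$

with convergence in $\mathbb L$, locally uniformly in $s\in\mathbb C$. Apply this with $(\mu,s)=(1,4+u)$ and $(-1,2+u)$, and subtract. The terms $f_{-3-u,1}$ cancel, leaving

$$
f_{5+u,1}-f_{1+u,1}=2\sum_{j\ge0}\frac{2^j}{(2j)!}\Big[(4+u)^{2j}\,\partial_\sigma^jf_{1,1}-(2+u)^{2j}\,\partial_\sigma^jf_{-1,1}\Big].
$$

Apply $1+\partial_u+\frac12\partial_u^2$ at $u=0$, add $\partial_\sigma f_{1,1}$, and multiply by $e^4$. The result is

$$
D=\sum_{\mu=\pm1}\sum_{j\ge0}c_{\mu,j}\,\partial_\sigma^jf_{\mu,1},\qquad|c_{\mu,j}|\le\frac{C^{j+1}}{(2j)!}.\tag{15}
$$

Let $\sigma_1,\dots,\sigma_N$ be the Chebyshev nodes of $I=[1,3/2]$, with Lagrange polynomials $L_1,\dots,L_N$. We use three classical facts (Trefethen, 2013).

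1. The Lebesgue constant bound gives $\sup_I|L_i|\le C\log(N+1)$.
2. By Bernstein's growth inequality, a polynomial of degree less than $N$ bounded by $1$ on $I$ is bounded by $e^{CN\sqrt\varepsilon}$ within complex distance $\varepsilon\le1$ of $I$.
3. If a function is holomorphic and bounded by $1$ on a fixed complex neighborhood of $I$, its interpolation error is at most $Ce^{-cN}$ on a smaller fixed neighborhood.

The third fact extends to $\mathbb L$-valued functions by testing against unit vectors. Cauchy's inequality then gives, for $\mu=\pm1$ and all $j\ge0$,

$$
\Big\|\partial_\sigma^jf_{\mu,1}-\sum_iL_i^{(j)}(1)f_{\mu,\sigma_i}\Big\|_*\le C^{j+1}j!\,e^{-cN}.
$$

Set $\alpha_{\mu,i}=\sum_jc_{\mu,j}L_i^{(j)}(1)$. Since $j!/(2j)!\le1/j!$, equation (15) yields

$$
\Big\|D-\sum_{\mu,i}\alpha_{\mu,i}f_{\mu,\sigma_i}\Big\|_*\le Ce^{-cN}.
$$

We have $\int D=0$ and $|\int\varphi|\le\|\varphi\|_*$ for all $\varphi\in\mathbb L$. So $|\sum_{\mu,i}\alpha_{\mu,i}|\le Ce^{-cN}$, and replacing each $f_{\mu,\sigma_i}$ by $f_{\mu,\sigma_i}-f_{1,1}$ preserves the error bound up to a constant.

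Finally, the first two facts and Cauchy's inequality give

$$
|L_i^{(j)}(1)|\le C\log(N+1)\,j!\,\varepsilon^{-j}e^{CN\sqrt\varepsilon}.
$$

Therefore $|\alpha_{\mu,i}|\le C\log(N+1)\exp(CN\sqrt\varepsilon+C/\varepsilon)$. Taking $\varepsilon=N^{-2/3}$ and summing over the $2N$ pairs $(\mu,i)$ proves the coefficient bound. ∎
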